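\documentclass[11pt]{article}
\usepackage{latexsym,times}
\usepackage{amsmath,amssymb,amsfonts}
\numberwithin{equation}{section}
\newcommand{\pend}{\hspace*{\fill} $\Box$}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cD}{\mathcal{D}}
\newenvironment{pf}{\par\medskip\noindent\upshape (Proof) }{\pend\par}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{The Oracle Complexity of Maximizing\\ Ordinally Concave Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fujishige, Kojima, and Yokote maximize an ordinally concave function on the
subsets of an $n$-element set with ${\rm O}(n^2)$ function calls, namely
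$n(n+1)/2+1$ in the worst case. They ask whether ordinally weak-concave
functions can be maximized in polynomial time.
We determine the exact complexity of the first problem:
$\lfloor n^2/4\rfloor+n+1$ calls suffice, and no error-free algorithm can save
a single call, even for M${}^\natural$-concave (gross substitutes) functions.
We answer the question in the negative: for ordinally weak-concave functions
every randomized algorithm with constant success probability needs
$n^{(1/20-{\rm o}(1))\log_2 n}$ calls.
\end{abstract}

\section{Introduction}\label{sec:1}

S.~Fujishige, F.~Kojima, and K.~Yokote~\cite{FKY} studied set functions that
are {\it ordinally concave} in the sense of \cite{HKYY}, together with a
relaxation called {\it ordinal weak-concavity}. In discrete convex analysis the
former property is known as semi-strict quasi M${}^\natural$-concavity
\cite{FS,MS2003,MS2024}. Theorem~2.14 of \cite{FKY} states that a greedy
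algorithm maximizes an ordinally concave function with quadratically many
function calls. The last section of \cite{FKY} asks for a polynomial algorithm
under the weaker hypothesis. We give an exactly optimal algorithm for the first
class and prove that the second class admits no polynomial algorithm.

Throughout, $E$ is a set of $n\ge1$ elements. As in \cite{FKY}, $X+x$ and $X-x$
denote insertion and deletion of an element, and $\emptyset$ also serves as a
dummy element with $X\pm\emptyset=X$. We write $X\sd Y$ for the symmetric
difference, $X\sd e$ for $X\sd\{e\}$, and
$[A,B]=\{X\mid A\subseteq X\subseteq B\}$.

\begin{definition}[{\bf Ordinal (Weak-)Concavity}]\label{def:1}
Let $u:2^E\to\mathbb{R}$ and $X,X'\subseteq E$. Call a pair of
$x\in(X\setminus X')\cup\{\emptyset\}$ and
$x'\in(X'\setminus X)\cup\{\emptyset\}$ {\rm admissible} if one of the
following holds.
\begin{itemize}
\item[{\rm (i)}] $u(X)<u(X-x+x')$.
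\item[{\rm (ii)}] $u(X')<u(X'-x'+x)$.
\item[{\rm (iii)}] $u(X)=u(X-x+x')$ and $u(X')=u(X'-x'+x)$.
\end{itemize}
The function $u$ is {\rm ordinally concave} if, for all $X$ and $X'$, every
$x\in X\setminus X'$ belongs to an admissible pair. It is {\rm ordinally
weak-concave} {\rm (}{\rm w-concave}{\rm )} if all $X\neq X'$ have an
admissible pair other than $(\emptyset,\emptyset)$.
\end{definition}

\begin{definition}[{\bf M${}^\natural$-Concavity}]\label{def:2}
The function $u$ is {\rm M${}^\natural$-concave} if for all $X,X'\subseteq E$
and $x\in X\setminus X'$ some $x'\in(X'\setminus X)\cup\{\emptyset\}$ satisfies
\begin{equation}\label{eq:M}
u(X)+u(X')\le u(X-x+x')+u(X'-x'+x).
\end{equation}
\end{definition}

M${}^\natural$-concavity is equivalent to the gross substitutes condition
\cite{FY,Murota}. It implies ordinal concavity, which in turn implies ordinal
w-concavity. In all three classes a set is a maximizer as soon as it is best in
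its neighborhood
\[
{\bf N}(X)=\{X-x+x'\mid x\in X\cup\{\emptyset\},\
x'\in(E\setminus X)\cup\{\emptyset\}\}
\]
(see \cite[Corollary~2.8]{FKY}). Since $|{\bf N}(X)|=(|X|+1)(n-|X|+1)$, the
largest neighborhood has size
\begin{equation}\label{eq:Phi}
\Phi(n)=\lfloor n^2/4\rfloor+n+1 .
\end{equation}

An algorithm learns about $u$ only through {\it function calls}, each of which
returns the real number $u(X)$ for a set $X$ of its choice. Our lower bounds
place no restriction on its other computations.

Our first result (Theorem~\ref{th:exact}) is that exactly $\Phi(n)$ calls are
necessary and sufficient to maximize an ordinally concave function without
error, and that the same number is exact for M${}^\natural$-concave functions.
The greedy algorithm of \cite{FKY} evaluates $n(n+1)/2+1$ sets on a strictly
increasing function, which is asymptotically twice the optimum.
Our second result (Theorem~\ref{th:weak}) is that ordinally w-concave functions
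require $n^{\Omega(\log n)}$ calls, even if randomization and errors are
allowed.

\begin{remark}{\rm
Our algorithm rests on the maximizer-cut property, which also underlies the
algorithms in \cite{FKY,HKYY,MS2003,MS2024}. What is new is where the cuts are
made. The matching lower bound uses the determinantal construction of valuated
matroids by Dress and Wenzel~\cite{DW}, in its version for flags
(cf.~\cite{BEZ,DT}). It also uses the link between valuations and transcendence
degree familiar from Bieri and Groves~\cite{BG}. Linear lower bounds are known
for related problems (see, e.g., \cite[Section~5]{BDK}). We know of no published
superlinear bound for M${}^\natural$-concave functions on $2^E$.
\pend}
\end{remark}

\begin{remark}{\rm
The work closest to our second result is that of Balig\'acs, Disser, and
Mosis~\cite{BDM}. They prove an $n^{\Omega(\log n)}$ bound for finding the sink
of an acyclic unique sink orientation of the cube, where a query reveals only
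the directions of the edges at a vertex. Function values carry more
information, so their theorem does not answer the question of \cite{FKY}.
The random recursion in Section~\ref{sec:weak} and the plan of its analysis
follow \cite{BDM}. Our contribution there is a system of function values that
keeps the hidden data hidden. See Section~\ref{sec:uso}.
\pend}
\end{remark}

Section~\ref{sec:concave} treats ordinally concave functions, first the
algorithm and then its optimality. Section~\ref{sec:weak} constructs the hard
ordinally w-concave functions. Section~\ref{sec:discussions} compares the two
oracle models and records a subexponential upper bound, and
Section~\ref{sec:concluding} lists what remains open.

\section{Ordinally Concave Functions}\label{sec:concave}

\subsection{Maximizer cuts}

The following lemma is a form of the maximizer-cut property. The proof of
\cite[Theorem~2.14]{FKY} uses part (a) with $Z=A$. We need the freedom to
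place $Z$ anywhere in the interval.

\begin{lemma}\label{lem:cut}
Let $u$ be ordinally concave and let $A\subseteq B\subseteq E$.
\begin{itemize}
\item[{\rm (a)}] Let $Z\in[A,B]$ and $x\in B\setminus Z$. If
$u(Z+x)\ge u(Z+y)$ for all $y\in(B\setminus Z)\cup\{\emptyset\}$, then some
maximizer of $u$ over $[A,B]$ contains $x$.
\item[{\rm (b)}] Let $K\in[A,B]$ and $x\in K\setminus A$. If
$u(K-x)\ge u(K-y)$ for all $y\in(K\setminus A)\cup\{\emptyset\}$, then some
maximizer of $u$ over $[A,B]$ avoids $x$.
\end{itemize}
\begin{pf}
Let $U$ be a maximizer over $[A,B]$.

(a) Suppose $x\notin U$, and take an admissible pair $(x,x')$ for $X=Z+x$ and
$X'=U$. Then $x'\in(B\setminus Z)\cup\{\emptyset\}$ and $X-x+x'=Z+x'$, so (i)
fails. Since $U-x'+x\in[A,B]$, (ii) fails as well. By (iii), $U-x'+x$ is a
maximizer.

(b) Suppose $x\in U$, and take an admissible pair $(x,x')$ for $X=U$ and
$X'=K-x$. Then $x'\in(K\setminus A)\cup\{\emptyset\}$ and $X'-x'+x=K-x'$, so
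(ii) fails. Since $U-x+x'\in[A,B]$, (i) fails as well. By (iii), $U-x+x'$ is a
maximizer.
\end{pf}
\end{lemma}

\subsection{An algorithm that stays in the middle}

For two sets $Z$ and $K=Z+e$, a single comparison tells us which part of
Lemma~\ref{lem:cut} can be used. If the two sets lie in the middle of $[A,B]$,
either part scans only half of the undecided elements.
\medskip

\noindent{\sf Algorithm M}\smallskip\\
{\bf Input}: An ordinally concave function $u:2^E\to\mathbb{R}$.\\
{\bf Step 0}: Put $A\gets\emptyset$ and $B\gets E$. Choose $X\subseteq E$ with
$|X|=\lceil n/2\rceil$ and evaluate $u(X)$.\\
{\bf Step 1}: While $A\neq B$, do (a) and then one of (b) and (c).
\begin{itemize}
\item[(a)] If $|B\setminus A|$ is even, choose $e\in B\setminus X$ and put
$(Z,K)\gets(X,X+e)$.\\
Otherwise choose $e\in X\setminus A$ and put $(Z,K)\gets(X-e,X)$.
\item[(b)] If $u(K)\ge u(Z)$, choose
$x\in{\rm Arg}\max\{u(Z+y)\mid y\in B\setminus Z\}$,\\
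and put $A\gets A+x$ and $X\gets Z+x$.
\item[(c)] If $u(K)<u(Z)$, choose
$x\in{\rm Arg}\max\{u(K-y)\mid y\in K\setminus A\}$,\\
and put $B\gets B-x$ and $X\gets K-x$.
\end{itemize}
{\bf Step 2}: Return $X$.

\begin{theorem}\label{th:upper}
{\sf Algorithm M} returns a maximizer of $u$ after at most $\Phi(n)$ function
calls. It uses the function values only in comparisons.
\begin{pf}
Write $m=|B\setminus A|$. We claim that the following hold before and after
every iteration: $[A,B]$ contains a maximizer of $u$, $X\in[A,B]$,
$|X\setminus A|=\lceil m/2\rceil$, and $u(X)$ is known. They hold after Step~0.

Assume them at the start of an iteration and put $j=\lfloor m/2\rfloor$. The
element $e$ in (a) exists, and $|Z\setminus A|=j$. In case (b) we have
$u(Z+x)\ge u(K)\ge u(Z)$, so Lemma~\ref{lem:cut}(a) applies. In case (c) we have
$u(K-x)\ge u(Z)>u(K)$, so Lemma~\ref{lem:cut}(b) applies. Thus the new interval
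contains a maximizer. The new $X$ lies in it, has just been evaluated, and
satisfies $|X\setminus A|=j=\lceil(m-1)/2\rceil$. This proves the claim. After
$n$ iterations $A=X=B$, so $X$ is a maximizer.

In case (b) the iteration needs the values of $Z$ and of the $m-j$ sets $Z+y$,
one of which is $K$. In case (c) it needs the values of $K$ and of the $j+1$
sets $K-y$, one of which is $Z$. In both cases the old $X$ is among these sets.
So the iteration makes at most $\max\{m-j,j+1\}=\lfloor m/2\rfloor+1$ new
calls, and the total is at most
$1+\sum_{m=1}^n(\lfloor m/2\rfloor+1)=\Phi(n)$.
\end{pf}
\end{theorem}

\subsection{M${}^\natural$-concave functions from determinants}

A {\it degree} on a field $\mathbb{F}$ is a map
$\omega:\mathbb{F}\setminus\{0\}\to\mathbb{R}$ such that
$\omega(ab)=\omega(a)+\omega(b)$, and
$\omega(a+b)\le\max\{\omega(a),\omega(b)\}$ whenever $a+b\neq0$. In other
words, $-\omega$ is a real valuation, possibly trivial. Positive multiples of
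degrees are degrees. We use the following standard fact.
\begin{itemize}
\item[{\bf (V)}] Let $\mathbb{F}$ be a finitely generated extension of a field
$\mathbb{K}$, and let $a\in\mathbb{F}$ be transcendental over $\mathbb{K}$.
Then some degree on $\mathbb{F}$ satisfies $\omega(a)=1$ and vanishes on all
nonzero elements that are algebraic over $\mathbb{K}$.
\end{itemize}
To see this, replace $\mathbb{K}$ by its algebraic closure in $\mathbb{F}$ and
extend $a$ to a transcendence basis. On the field of rational functions in this
basis take the usual degree in $a$. It extends to $\mathbb{F}$, because real
valuations extend to finite field extensions \cite[Chapter~XII]{Lang}.

For the rest of this section let $E=\{1,\dots,n\}$ and $k=\lfloor n/2\rfloor$,
so that $\Phi(n)=k(n-k)+n+1$. Let $F$, $G$, and $H$ be matrices of sizes
$k\times k$, $k\times(n-k)$, and $(n-k)\times(n-k)$. Their entries and
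$t_0,\dots,t_n$ are independent indeterminates, which generate a field
$\mathbb{F}$ over $\mathbb{Q}$. Put
\[
M=\begin{pmatrix}F&FG\\0&H\end{pmatrix}.
\]
Let $M_X$ be the submatrix formed by the first $|X|$ rows and the columns in
$X$. With the convention that an empty determinant is $1$, define
\begin{equation}\label{eq:p}
p_X=\begin{cases}t_{|X|}\det M_X&\text{if } |X|<k,\\
t_{|X|}\det M_X/\det F&\text{if } |X|\ge k.\end{cases}
\end{equation}
Every $p_X$ is nonzero. Indeed, a generic square matrix is brought to the form
of $M$ by adding multiples of its first $k$ rows to later rows, and this changes
none of the minors in question.

A {\it marginal of level} $j$ of a function $u$ is a number $u(X)-u(X-x)$ with
$x\in X$ and $|X|=j$.

\begin{lemma}\label{lem:det}
Let $u(X)=c(|X|)+\omega(p_X)$, where $c:\{0,\dots,n\}\to\mathbb{R}$ and
$\omega$ is a degree on $\mathbb{F}$. Suppose that for $1\le j<n$ no marginal
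of level $j+1$ exceeds a marginal of level $j$. Then $u$ is
M${}^\natural$-concave.
\begin{pf}
Let $x\in X\setminus X'$. If $|X|\ge|X'|+2$, the assumption gives (\ref{eq:M})
with $x'=\emptyset$. So let $|X|\le|X'|+1$.

Let $j\le l$ be the two cardinalities $|X|$ and $|X'|$. Take the first $l$ rows
of $M$ and append the set $U$ of unit columns for the rows $j+1,\dots,l$. Write
$\langle S\rangle$ for the maximal minor of this matrix on a column set $S$.
Then $\langle S\cup U\rangle=\pm\det M_S$ for every $S\subseteq E$ with
$|S|=j$. For $l$-element column sets $S,S'$ and $x\in S\setminus S'$, the
Grassmann--Pl\"ucker identity reads
\[
\langle S\rangle\langle S'\rangle
=\sum_{y\in S'\setminus S}\pm\langle S-x+y\rangle\langle S'-y+x\rangle .
\]
Apply it to $(X\cup U,X')$ if $|X|\le|X'|$, and to $(X,X'\cup U)$ if
$|X|=|X'|+1$. In every term the two subsets of $E$ that occur have
cardinalities $j$ and $l$, so the scalar factors in (\ref{eq:p}) are the same
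for all terms. We obtain
\[
p_Xp_{X'}=\sum_{x'}\pm\,p_{X-x+x'}\,p_{X'-x'+x},
\]
where $x'$ ranges over $X'\setminus X$ in the first case and over
$(X'\setminus X)\cup\{\emptyset\}$ in the second. Some term on the right has
degree at least that of the left side. Adding $c(j)+c(l)$ gives (\ref{eq:M}).
\end{pf}
\end{lemma}

Put $P_j=\{p_X\mid |X|=j\}$.

\begin{lemma}\label{lem:trdeg}
The following bounds hold.
\begin{itemize}
\item[{\rm (a)}] $P_k$ has transcendence degree at least $k(n-k)+1$ over
$\mathbb{Q}$.
\item[{\rm (b)}] $P_{k+1}$ has transcendence degree at least $n-k$ over
$\mathbb{Q}(P_0,\dots,P_k)$.
\item[{\rm (c)}] If $k\ge1$, then $P_{k-1}$ has transcendence degree at least
$k$ over $\mathbb{Q}(P_k,\dots,P_n)$.
\end{itemize}
\begin{pf}
Let $X_0=\{1,\dots,k\}$, let $x$ range over $X_0$, and let $y$ range over
$E\setminus X_0$.

(a) We have $p_{X_0}=t_k$. Up to sign, the elements $p_{X_0-x+y}$ are the
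entries of $t_kG$.

(b) The elements $p_{X_0+y}$ are the entries of the first row of $t_{k+1}H$.
Neither $H$ nor $t_{k+1}$ occurs in $P_0,\dots,P_k$.

(c) The elements $p_{X_0-x}$ are $t_{k-1}$ times the $k$ maximal minors of the
first $k-1$ rows of $F$. Specializing these rows to an identity matrix followed
by a column $z$ turns them into $t_{k-1}$ and $\pm t_{k-1}z_i$ $(1\le i<k)$.
So they are algebraically independent. Neither $F$ nor $t_{k-1}$ occurs in
$P_k,\dots,P_n$, because $\det F$ cancels in (\ref{eq:p}).
\end{pf}
\end{lemma}

\subsection{A matching lower bound}

By Lemma~\ref{lem:trdeg}, the three middle layers of $2^E$ have at least
$\Phi(n)$ degrees of freedom. We now show that fewer calls, in whatever layers
they are made, leave room for a harmful perturbation.

\begin{lemma}\label{lem:perturb}
Let $\cQ\subseteq2^E$ with $|\cQ|<\Phi(n)$, and let $Y\subseteq E$ with
$|Y|=k$. There is a degree $\omega$ such that $w(X)=\omega(p_X)$ vanishes on
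$\cQ$ and has one of the following properties.
\begin{itemize}
\item[{\rm 1.}] $w(X)=-3/2$ for $|X|=k$, and $w(X)=0$ otherwise.
\item[{\rm 2.}] $w(X)=0$ for $|X|\le k$, and
$\max\{w(X)\mid |X|=k+1\}=5/2$.
\item[{\rm 3.}] $k\ge1$, $w(X)=0$ for $|X|\ge k$, and
$\max\{w(X)\mid |X|=k-1\}=5/2$.
\item[{\rm 4.}] $|w|\le1/2$ everywhere, and $w(X)>w(Y)$ for some $X$ with
$|X|=k$.
\end{itemize}
\begin{pf}
Suppose first that $\cQ$ contains no $k$-element set. Apply {\bf (V)} to
$a=1/t_k$ over the field of the other indeterminates, and multiply the degree
by $3/2$. This gives Property~1. From now on let $\cQ$ contain a $k$-element
set $X_1$.

Put $Q^+=\{p_X\mid X\in\cQ,\ |X|>k\}$ and $Q^-=\{p_X\mid X\in\cQ,\ |X|<k\}$.
If some element of $P_{k+1}$ is transcendental over
$\mathbb{Q}(P_0,\dots,P_k,Q^+)$, then {\bf (V)} and scaling give Property~2.
If $k\ge1$ and some element of $P_{k-1}$ is transcendental over
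$\mathbb{Q}(P_k,\dots,P_n,Q^-)$, they give Property~3.

Suppose that neither happens. By Lemma~\ref{lem:trdeg}(b), $Q^+$ has
transcendence degree at least $n-k$ over $\mathbb{Q}(P_0,\dots,P_k)$, and hence
over its subfield $\mathbb{Q}(P_k,Q^-)$. Likewise $Q^-$ has transcendence
degree at least $k$ over $\mathbb{Q}(P_k)$. With Lemma~\ref{lem:trdeg}(a) we
find that $\mathbb{Q}(P_k,Q^-,Q^+)$ has transcendence degree at least
\[
k(n-k)+1+k+(n-k)=\Phi(n)>|\cQ|
\]
over $\mathbb{Q}$. Therefore some $p_{X_2}\in P_k$ is transcendental over
$\mathbb{K}=\mathbb{Q}(p_X\mid X\in\cQ)$.

If $p_Y$ is algebraic over $\mathbb{K}$, apply {\bf (V)} to $p_{X_2}$, which
gives $w(X_2)>0=w(Y)$. Otherwise apply it to $1/p_Y$, which gives
$w(X_1)=0>w(Y)$. Scaling yields Property~4.
\end{pf}
\end{lemma}

\begin{theorem}\label{th:lower}
There is an M${}^\natural$-concave function $u_0:2^E\to\mathbb{R}$ with the
following property. For every $\cQ\subseteq2^E$ with $|\cQ|<\Phi(n)$ and every
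$Y\subseteq E$, some M${}^\natural$-concave function $u$ agrees with $u_0$ on
$\cQ$ and is not maximized by $Y$.
\begin{pf}
For each of the finitely many pairs $(\cQ,Y)$ in Lemma~\ref{lem:perturb} fix a
function $w$. Choose $\rho>0$ such that $|w|\le\rho/4$ for all of them. Define
$u_0(X)=c(|X|)$, where $c(j)=\delta_1+\dots+\delta_j$ and
\[
\delta_j=\begin{cases}2+(k-j)\rho&\text{if } j\le k,\\
-1-(j-k-1)\rho&\text{if } j>k.\end{cases}
\]
By Lemma~\ref{lem:det} with $\omega=0$, the function $u_0$ is
M${}^\natural$-concave. Its maximizers are the $k$-element sets, so for
$|Y|\neq k$ we can take $u=u_0$.

For $|Y|=k$ take $u=u_0+w$, which agrees with $u_0$ on $\cQ$. Its marginals of
level $j$ lie within $\rho/2$ of $\delta_j$. Hence the condition of
Lemma~\ref{lem:det} holds for $j\neq k$. For $j=k\ge1$ it follows from the
table below.
\[
\begin{array}{l|cccc}
\text{Property of } w&1&2&3&4\\ \hline
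\text{marginals of level } k&=1/2&=2&\ge-1/2&\ge1\\
\text{marginals of level } k+1&=1/2&\le3/2&=-1&\le0
\end{array}
\]
So $u$ is M${}^\natural$-concave. Under Property~1 every $(k+1)$-element set
has value $u(Y)+1/2$. Under Property~2 some $(k+1)$-element set has value
$u(Y)+3/2$. Under Property~3 some $(k-1)$-element set has value $u(Y)+1/2$.
Under Property~4 some $k$-element set is better than $Y$.
\end{pf}
\end{theorem}

Call an algorithm {\it error-free} on a class of functions if on every member
of the class it returns a maximizer with probability one. It may be
deterministic or randomized.

\begin{theorem}\label{th:exact}
For every $n\ge1$, the least worst-case expected number of function calls of an
error-free maximization algorithm is exactly
\[
\lfloor n^2/4\rfloor+n+1,
\]
both for ordinally concave functions and for M${}^\natural$-concave functions.
The deterministic {\sf Algorithm M} attains this number.
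\begin{pf}
The upper bound is Theorem~\ref{th:upper}. Run an error-free algorithm on
$u_0$, and suppose that with positive probability it stops after fewer than
$\Phi(n)$ calls. Then for some fixed $\cQ$ and $Y$ with $|\cQ|<\Phi(n)$, it
evaluates exactly the sets in $\cQ$ and returns $Y$ with positive probability.
The same runs occur on the function $u$ of Theorem~\ref{th:lower}, where they
end in an error.
\end{pf}
\end{theorem}

\begin{remark}{\rm
Theorem~\ref{th:lower} also covers a prover who knows the function and chooses
which values to exhibit. On the other hand, the values on ${\bf N}(X)$ certify
a maximizer $X$ of any ordinally w-concave function. So in each of the three
classes a shortest certificate of optimality has worst-case size exactly
$\Phi(n)$. For ordinally concave functions, finding a maximizer therefore costs
no more than certifying one in the worst case. The next section shows that for
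ordinally w-concave functions the gap is superpolynomial.
\pend}
\end{remark}

\section{Ordinally Weak-Concave Functions}\label{sec:weak}

The functions constructed in this section have the following ascent property.
\begin{itemize}
\item[{\bf (A)}] If $X\neq Y$ and $u(X)\le u(Y)$, then $u(X\sd e)>u(X)$ for
some $e\in X\sd Y$.
\end{itemize}
Property {\bf (A)} implies ordinal w-concavity, since it provides an admissible
pair of the form $(e,\emptyset)$ or $(\emptyset,e)$. It also implies that every
interval has a unique maximizer, so the condition {\bf (UM)} of \cite{FKY}
holds.

The plan is to lift a hidden family of sets above a function that is already
hard to maximize, while keeping {\bf (A)}. This must change no value that an
algorithm is likely to see before it has made real progress on that function.

\subsection{Schemes and their functions}

\begin{definition}[{\bf Scheme}]\label{def:scheme}
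Schemes are finite objects defined recursively. There is one scheme on
$\emptyset$, the {\rm empty scheme}. A scheme $T$ on a nonempty set
$I\subseteq E$ consists of
\begin{itemize}
\item a {\rm center} $V\subseteq I$, an ordered partition $(D_1,\dots,D_k)$ of
$I$ into nonempty {\rm blocks}, and a {\rm threshold}
$\tau\in\{1,2,\dots\}\cup\{\infty\}$,
\item for $1\le b\le k$, a scheme $T_b$ on $I_b=D_{b+1}\cup\dots\cup D_k$,
called a {\rm successor}, and
\item if $\tau<\infty$, a scheme $T_0$ on $I$, called the {\rm guard}.
\end{itemize}
A scheme with $k=1$ and $\tau=\infty$ is a {\rm leaf}.
\end{definition}

We put $I_0=I$ and $J_b=I\setminus I_b$. A family $\cP\subseteq2^I$ is
{\it hereditary} if it is closed under taking subsets. The empty family is
allowed.

Let $T$ be a scheme on $I$, let $Z\subseteq I$, and let $\cP\subseteq2^I$ be
hereditary. We define recursively a function $f=f[T,Z,\cP]:2^I\to[0,1]$ such
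that
\begin{equation}\label{eq:top}
f(X)=1\quad\Longleftrightarrow\quad X\sd Z\in\cP .
\end{equation}
The sets in (\ref{eq:top}) form the family that is lifted to the top. For every
other $X$ we also define a {\it witness} $O(X)=O[T,Z,\cP](X)\subseteq I$.

For the empty scheme, put $f(\emptyset)=1$ if $\emptyset\in\cP$. Otherwise put
$f(\emptyset)=0$ and $O(\emptyset)=\emptyset$.

Now let $I\neq\emptyset$. For $X\subseteq I$ write
\[
A=X\sd Z,\qquad R=X\sd V,\qquad A_b=A\cap(R\cup I_b)\quad(0\le b\le k).
\]
Thus $A=A_0\supseteq A_1\supseteq\dots\supseteq A_k=A\cap R$. Call the block
$D_b$ {\it close} for $X$ if $|R\cap D_b|<\tau$. The {\it stage} $\sigma(X)$ is
$0$ if $A\in\cP$. Otherwise it is the least of the following numbers: $2b-1$
for each $b\ge1$ with $A_b\in\cP$, $2b$ for each close block $D_b$, and $2k+1$.
Since $\cP$ is hereditary, we have
\begin{align}
\sigma(X)\le2b&\iff A_b\in\cP\text{ or one of }D_1,\dots,D_b\text{ is close},
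\label{eq:even}\\
\sigma(X)\le2b-1&\iff A_b\in\cP\text{ or one of }D_1,\dots,D_{b-1}
\text{ is close},\label{eq:odd}
\end{align}
for $0\le b\le k$ and for $1\le b\le k$, respectively.

If $\sigma(X)=0$, put $f(X)=1$. Otherwise define $d(X)$, $g(X)$, and $O(X)$ as
follows.
\medskip

\noindent{\bf Type 1}: $\sigma(X)=2b-1$ with $1\le b\le k$. Let
$Z_b=(V\cap J_{b-1})\cup(Z\cap I_{b-1})$ and put
\[
d(X)=|X\sd Z_b|,\qquad g(X)=0,\qquad O(X)=A_{b-1}.
\]

\noindent{\bf Type 2}: $\sigma(X)=2b$ with $1\le b\le k$. The hereditary family
\[
\cP_b=\{S\subseteq I_b\mid(A\cap R\cap J_b)\cup S\in\cP\}
\]
depends on $X$ only through $X\cap J_b$. Put
\begin{gather*}
d(X)=|R\cap J_b|,\qquad g(X)=f[T_b,Z\cap I_b,\cP_b](X\cap I_b),\\
O(X)=(A\cap R\cap J_b)\cup O[T_b,Z\cap I_b,\cP_b](X\cap I_b).
\end{gather*}
Here $g(X)<1$, because $A\cap I_b\in\cP_b$ is equivalent to $A_b\in\cP$.
\medskip

\noindent{\bf Type 3}: $\sigma(X)=2k+1$. No block is close, so $\tau<\infty$
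and the guard exists. Define hereditary families
\begin{gather*}
\cH=\{S\subseteq I\mid|S\cap D_b|<\tau\text{ for some }b\},\\
\cP_0=\cH\cup\{S\subseteq I\mid S\setminus(Z\sd V)\in\cP\},
\end{gather*}
and put
\[
d(X)=0,\qquad g(X)=f[T_0,V,\cP_0](X),\qquad O(X)=A\cap O[T_0,V,\cP_0](X).
\]
For every $X\subseteq I$ we have
\begin{equation}\label{eq:SA}
S\setminus(Z\sd V)=S\cap A\qquad(\forall S\subseteq R).
\end{equation}
By (\ref{eq:even}) it follows that $R\in\cP_0$ if and only if
$\sigma(X)\le2k$. In particular $g(X)<1$ for Type~3.
\medskip

For all three types put
\begin{equation}\label{eq:f}
f(X)=1-\frac{(n+1)\sigma(X)+d(X)-g(X)}{(n+1)(2n+2)} .
\end{equation}
We have $1\le\sigma\le2n+1$, $0\le d\le n$, and $0\le g<1$. Hence
$0<f(X)<1$, which gives (\ref{eq:top}). Moreover $f$ orders the sets of
positive stage lexicographically by $(-\sigma,-d,g)$.

\begin{lemma}\label{lem:ascent}
Let $f=f[T,Z,\cP]$. If $X\neq Y$, $f(X)<1$, and $f(X)\le f(Y)$, then
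$f(X\sd e)>f(X)$ for some $e\in X\sd Y$.
\begin{pf}
We use induction on the scheme. There is nothing to prove for the empty scheme.
Otherwise we have $\sigma(Y)\le\sigma(X)$, and we distinguish the type of $X$.
\smallskip

\noindent{\bf Case 1}: $\sigma(X)=2b-1$ with $b\le k$. In this case a
{\it move} changes a set in one element in which it differs from $Z_b$. A move
at $e\in J_{b-1}$ removes $e$ from $R$. A move at $e\in I_{b-1}$ removes $e$
from $A$ and does not touch $J_{b-1}$. So no move enlarges $A_{b-1}$, $A_b$, or
$R\cap J_{b-1}$. By (\ref{eq:even}) and (\ref{eq:odd}), moves preserve each of
the conditions $\sigma\le2b-2$ and $\sigma\le2b-1$.

Suppose that $X\sd Z_b\subseteq Y\sd Z_b$. Then $X$ arises from $Y$ by at least
one move. Hence $\sigma(Y)=2b-1$ and $d(Y)>d(X)$, contrary to $f(X)\le f(Y)$.
So some $e\in X\sd Y$ gives a move for $X$. This move lowers $\sigma$, or it
keeps $\sigma$ and lowers $d$.
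\smallskip

\noindent{\bf Case 2}: $\sigma(X)=2b$. Now a {\it move} changes a set in one
element of $J_b$ in which it differs from $V$. No move enlarges $A_b$ or $R$.
So moves preserve each of the conditions $\sigma\le2b-1$ and $\sigma\le2b$. If
some $e\in X\sd Y$ gives a move for $X$, we are done as in Case~1.

Otherwise $Y^*=(X\cap J_b)\cup(Y\cap I_b)$ arises from $Y$ by moves. Let
$h=f[T_b,Z\cap I_b,\cP_b]$, with $\cP_b$ determined by $X\cap J_b$. Consider any
set $X'$ that agrees with $X$ on $J_b$. Its first close block is $D_b$.
Therefore $\sigma(X')<2b$ if $h(X'\cap I_b)=1$, and otherwise
\begin{equation}\label{eq:fiber}
\sigma(X')=2b,\qquad d(X')=d(X),\qquad g(X')=h(X'\cap I_b).
\end{equation}
If $\sigma(Y)<2b$, then $\sigma(Y^*)<2b$ and so $h(Y\cap I_b)=1$. If
$\sigma(Y)=2b$, then $d(Y)\le d(X)$ forces $Y=Y^*$. In both situations
$Y\cap I_b\neq X\cap I_b$ and $h(Y\cap I_b)\ge h(X\cap I_b)$. By induction some
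$e\in(X\sd Y)\cap I_b$ increases $h$ at $X\cap I_b$. Applying the observation
above to $X'=X\sd e$, we see that $e$ increases $f$ at $X$.
\smallskip

\noindent{\bf Case 3}: $\sigma(X)=2k+1$. Let $h=f[T_0,V,\cP_0]$. This function
equals $1$ on the sets of stage at most $2k$, and it equals $g$ on the others.
Hence $h(X)\le h(Y)$. By induction some $e\in X\sd Y$ increases $h$ at $X$, and
this $e$ also increases $f$.
\end{pf}
\end{lemma}

\subsection{What a function value reveals}

The witness of $X$ controls how far $\cP$ can be enlarged without changing the
value at $X$.

\begin{lemma}\label{lem:witness}
Let $X\sd Z\notin\cP$ and $O=O[T,Z,\cP](X)$.
\begin{itemize}
\item[{\rm (a)}] $O\subseteq X\sd Z$ and $O\notin\cP$.
\item[{\rm (b)}] If $\cP'\supseteq\cP$ is hereditary and $O\notin\cP'$, then
$f[T,Z,\cP'](X)=f[T,Z,\cP](X)$.
\end{itemize}
\begin{pf}
We prove both parts by induction on the scheme. They are clear for the empty
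scheme. Primes refer to the objects defined from $\cP'$.

For Type~1 we have $O=A_{b-1}$, and (a) follows from $\sigma(X)>2b-2$. In (b)
we have $A_{b-1}\notin\cP'$ and $A_b\in\cP'$. So the stage is unchanged, and
with it the value.

For Type~2 let $O_b$ be the witness taken from $T_b$. By induction
$O_b\subseteq A\cap I_b$ and $O_b\notin\cP_b$. Thus $O\subseteq A_b$ and
$O\notin\cP$. In (b) it follows that $A_b\notin\cP'$, so $\sigma(X)$ and $d(X)$
are unchanged. Also $\cP_b\subseteq\cP'_b$ and $O_b\notin\cP'_b$, so $g(X)$ is
unchanged by induction.

For Type~3 let $O_0$ be the witness taken from $T_0$. By induction
$O_0\subseteq R$ and $O_0\notin\cP_0$. By (\ref{eq:SA}) we have
$O=O_0\setminus(Z\sd V)$. Thus $O\subseteq A_k$ and $O\notin\cP$. In (b) it
follows that $A_k\notin\cP'$, so the stage is unchanged. Also
$\cP_0\subseteq\cP'_0$, and $O_0\notin\cP'_0$ because $O_0\notin\cH$ and
$O\notin\cP'$. So $g(X)$ is unchanged by induction.
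\end{pf}
\end{lemma}

Now let $\cP$ be the empty family. Then stage $0$ and Type~1 do not occur for
$T$ itself, the families $\cP_b$ with $b\ge1$ are empty, and $\cP_0=\cH$. By
induction, the function
\[
u_T=f[T,Z,\emptyset]
\]
does not depend on $Z$. It is less than $1$ everywhere, so it satisfies
{\bf (A)} by Lemma~\ref{lem:ascent}. The same induction gives
\begin{equation}\label{eq:OW}
O[T,Z,\emptyset](X)=(X\sd Z)\cap W_T(X),
\end{equation}
where $W_T(\emptyset)=\emptyset$ for the empty scheme, and otherwise
\begin{equation}\label{eq:W}
W_T(X)=\begin{cases}
(R\cap J_b)\cup W_{T_b}(X\cap I_b)&\text{if $D_b$ is the first close block},\\
O[T_0,V,\cH](X)&\text{if no block is close}.
\end{cases}
\end{equation}

\begin{lemma}\label{lem:hide}
Let $T$ be a scheme on $I$ and let $X\subseteq I$.
\begin{itemize}
\item[{\rm (a)}] If $X$ maximizes $u_T$, then $W_T(X)=\emptyset$.
\item[{\rm (b)}] If $I\neq\emptyset$ and no block is close for $X$, then
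$W_T(X)$ has at least $\tau$ elements in every block.
\item[{\rm (c)}] Suppose that $T$ has a guard $T_0$, and that
$(X\sd V)\cap W_{T_0}(X)$ has at least $\tau$ elements in every block of $T$.
Then no block of $T$ is close for $X$, and $f[T_0,V,\cH](X)=u_{T_0}(X)$.
\end{itemize}
\begin{pf}
(a) If $I\neq\emptyset$, a maximizer has stage $2$, agrees with $V$ on $D_1$,
and maximizes $u_{T_1}$ on $I_1$. Use (\ref{eq:W}) and induction.

(b) By Lemma~\ref{lem:witness}(a), $W_T(X)\notin\cH$.

(c) The first assertion is immediate. By (\ref{eq:OW}) the hypothesis says that
$O[T_0,V,\emptyset](X)\notin\cH$. Apply Lemma~\ref{lem:witness}(b) with
$\cP=\emptyset$ and $\cP'=\cH$.
\end{pf}
\end{lemma}

\subsection{Random schemes}

Fix an integer $L\ge1$ and put
\[
m=32^L,\qquad \tau_\ell=8^{L-\ell}L^4,\qquad s=2\tau_0,\qquad
k_\ell=4^\ell m,\qquad q_\ell=m^\ell .
\]
Let $0\le\ell\le L$ and $0\le t\le m$, and let $I\subseteq E$ with $|I|=ks$ for
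an integer $k\ge0$. We define a distribution $\cD(\ell,t,I)$ on schemes on $I$.
\begin{itemize}
\item If $I=\emptyset$, take the empty scheme.
\item If $I\neq\emptyset$ and one of $\ell=0$, $t=0$, and $k<k_\ell$ holds,
take a leaf with a uniformly random center.
\item Otherwise use the threshold $\tau_\ell$. Choose independently a uniformly
random center, a uniformly random ordered partition into $k$ blocks of size
$s$, and a guard from $\cD(\ell-1,m,I)$. Then draw each successor $T_b$
independently from $\cD(\ell,t-1,I_b)$.
\end{itemize}
For $T$ drawn from $\cD(\ell,m,I)$, call $X$ {\it light} if
$|W_T(X)|<\tau_\ell k/2$. Put
\[
\eta=n\,q_L\exp(-\tau_L/4),\qquad\varepsilon_\ell=(2mq_L)^\ell\eta .
\]

\begin{lemma}\label{lem:hard}
Let $0\le\ell\le L$ and $|I|=ks$ with $k\ge k_{\ell+1}$, and draw $T$ from
$\cD(\ell,m,I)$. A deterministic algorithm that makes at most $q_\ell$ calls to
$u_T$ evaluates a light set with probability at most $\varepsilon_\ell$.
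\begin{pf}
We use induction on $\ell$. For $\ell=0$ there is at most one call $X$, and
$W_T(X)=X\sd V$ is a uniformly random subset of $I$. By Hoeffding's inequality
it has fewer than $\tau_0k/2=|I|/4$ elements with probability at most
$\exp(-|I|/8)\le\eta$. Now let $\ell\ge1$.

A {\it node} is a scheme with a guard that is obtained from $T$ by taking
successors zero or more times. We identify it with the sequence of the indices
of these successors. Which sequences are nodes does not depend on the random
choices.

The evaluation of $u_T(X)$ follows a {\it route} that starts at $T$. If the
current node has a close block for $X$ (restricted to the ground set of the
node), then $X$ {\it passes} the node and goes to the successor of the first
close block. Otherwise $X$ {\it stops} at the node. A route also ends when it
arrives at a leaf or at the empty scheme. It contains at most $m$ nodes.
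\smallskip

\noindent{\bf Step 1}: {\sl A light set passes $m$ nodes.}
Suppose that $X$ passes only $j<m$ nodes, with successor indices
$b_1,\dots,b_j$. Its route ends at a scheme on $k's$ elements, where
$k'=k-b_1-\dots-b_j$. By (\ref{eq:W}), the $i$th node contributes at least
$\tau_\ell(b_i-1)$ elements to $W_T(X)$. Either $k'<k_\ell$, or $X$ stops at a
node, which contributes at least $\tau_\ell k'$ elements by
Lemma~\ref{lem:hide}(b). These contributions are disjoint. Since
$m+k_\ell\le k_{\ell+1}/2$, we get
\[
|W_T(X)|\ge\tau_\ell(k-m-k_\ell)\ge\tau_\ell k/2 .
\]

\noindent{\bf Step 2}: Call a node {\it broken} if one of the first
$q_{\ell-1}$ calls that reach it passes it. {\sl If a light set is evaluated,
then some node is broken.}
Suppose that none of the $m$ nodes passed by the light set is broken. Then at
least $q_{\ell-1}$ calls stop at each of them. A call stops at no more than one
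node. Counting the light set too, we get at least $mq_{\ell-1}+1>q_\ell$ calls,
a contradiction.
\smallskip

\noindent{\bf Step 3}: {\sl Every node $\nu$ satisfies}
\begin{equation}\label{eq:broken}
\Pr[\nu\text{ is broken}]\le(\varepsilon_{\ell-1}+\eta)
\Pr[\text{some call reaches }\nu].
\end{equation}
Condition on all random choices made outside the scheme $\nu$. This determines
the ground set $I'$ of $\nu$, where $|I'|=k's$ with $k'\ge k_\ell$. It also
determines which sets reach $\nu$ and the values of all other sets. Hence it
determines whether some call reaches $\nu$. The center $V$, the partition
$(D_b)$, and the guard $T_0$ of $\nu$ remain independent with their original
distributions. If $X$ stops at $\nu$, then by (\ref{eq:f}) the value $u_T(X)$ is
a known function of $X$ and the number $f[T_0,V,\cH](X\cap I')$.

Consider the following simulation of the algorithm. Calls that do not reach
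$\nu$ are answered correctly. A call $X$ that reaches $\nu$ is answered as if it
stopped at $\nu$ and the above number were $u_{T_0}(X\cap I')$. The simulation
ends after $q_{\ell-1}$ such calls, or earlier if the algorithm halts or has no
defined continuation. It is a deterministic algorithm that calls $u_{T_0}$ at
sets $X_1,X_2,\ldots\subseteq I'$, and it does not depend on $V$ or $(D_b)$. By
induction, with probability at least $1-\varepsilon_{\ell-1}$ all $X_i$ satisfy
\begin{equation}\label{eq:heavy}
|W_{T_0}(X_i)|\ge\tau_{\ell-1}k'/2=4\tau_\ell k' .
\end{equation}

Fix a guard $T_0$ for which (\ref{eq:heavy}) holds, and fix $i$ and $b$. Write
$W=W_{T_0}(X_i)$ and $\xi=|(X_i\sd V)\cap W\cap D_b|$. Put $a_e=3/4$ for
$e\in W$ and $a_e=1$ for $e\in I'\setminus W$. The block $D_b$ is a uniformly
random $s$-element subset of $I'$. Averaging over $V$ and then using
Maclaurin's inequality, we obtain
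\[
\mathbb{E}\big[2^{-\xi}\big]=\mathbb{E}\Big[\prod_{e\in D_b}a_e\Big]
\le\Big(1-\frac{|W|}{4k's}\Big)^s\le\exp(-\tau_\ell).
\]
Markov's inequality gives
$\Pr[\xi<\tau_\ell]\le2^{\tau_\ell}\exp(-\tau_\ell)\le\exp(-\tau_L/4)$. There
are at most $nq_L$ pairs $(i,b)$. So, except with probability $\eta$, every
$X_i$ satisfies the hypothesis of Lemma~\ref{lem:hide}(c) for $\nu$.

In that event every simulated answer is correct. The real run then agrees with
the simulation call by call, and $\nu$ is not broken. This proves
(\ref{eq:broken}).
\smallskip

Every run reaches at most $mq_\ell$ nodes. Summing (\ref{eq:broken}) over all
nodes, we see that some node is broken with probability at most
$mq_\ell(\varepsilon_{\ell-1}+\eta)\le\varepsilon_\ell$. Step~2 finishes the
proof.
\end{pf}
\end{lemma}

\subsection{A superpolynomial lower bound}

\begin{theorem}\label{th:weak}
There are numbers $q(n)=n^{(1/20-{\rm o}(1))\log_2n}$ and, for all large $n$,
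distributions on ordinally w-concave functions $u:2^E\to\mathbb{R}$ with the
following property. Every randomized algorithm that makes fewer than $q(n)$
function calls returns a maximizer with probability ${\rm o}(1)$. All functions
in these distributions satisfy {\bf (A)}. In particular, ordinally w-concave
functions cannot be maximized with polynomially many function calls.
\begin{pf}
Let $L$ be the largest integer with $k_{L+1}s=8L^42^{10L}\le n$. Then
$L=(1/10-{\rm o}(1))\log_2n$, so $q(n)=q_L=2^{5L^2}$ has the stated size. Fix
$I\subseteq E$ with $|I|=k_{L+1}s$, draw $T$ from $\cD(L,m,I)$, and put
\[
u(X)=u_T(X\cap I)-|X\setminus I| .
\]

To check {\bf (A)}, let $X\neq Y$ and $u(X)\le u(Y)$. If $X\setminus Y$ has an
element outside $I$, deleting it increases $u$. Otherwise
$X\setminus I\subseteq Y\setminus I$. This forces $X\cap I\neq Y\cap I$ and
$u_T(X\cap I)\le u_T(Y\cap I)$, and {\bf (A)} for $u_T$ applies.

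Fix the random choices of the algorithm, and let it also evaluate its output.
We get a deterministic algorithm with at most $q_L$ calls to $u_T$. If the
output maximizes $u$, its intersection with $I$ is light by
Lemma~\ref{lem:hide}(a). By Lemma~\ref{lem:hard} this has probability at most
\[
\varepsilon_L=\exp\big({\rm O}(L^3)-L^4/4\big)={\rm o}(1).
\]
Averaging over the random choices of the algorithm proves the theorem.
\end{pf}
\end{theorem}

\section{Discussions}\label{sec:discussions}

\subsection{Function values vs.\ edge directions}\label{sec:uso}

A function with property {\bf (A)} takes different values at the two ends of
each edge of the cube $2^E$. Orienting every edge toward the larger value gives
an acyclic orientation with a unique sink in each face. Up to the breaking of
ties, these functions are the completely unimodal functions of
\cite{HSLW,Hoke}. The directions at one vertex can be computed with $n+1$
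function calls. Hence Theorem~\ref{th:weak} implies the $n^{\Omega(\log n)}$
bound of \cite[Theorem~2]{BDM}. There is no such simulation in the other
direction, because values also compare sets that are far apart.

The random centers and blocks, the rule of the first close block, and the
amplification along a route are taken from \cite{BDM}. Our witnesses play the
role of their certified outgoing edges. Their Lemma~6 inserts hidden faces while
preserving edge directions at suitable vertices. The sets of Type~1 and
Lemma~\ref{lem:witness} let us preserve the exact function values.

\subsection{A subexponential upper bound}

G\"artner~\cite{Gartner} proved the following. Let $2^E$ be totally ordered.
Suppose that an oracle, given $X\subseteq B\subseteq E$, either confirms that
$X$ is the best subset of $B$ or returns a better one. Then a randomized
algorithm finds the best subset of $E$ with an expected number of
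$\exp(2\sqrt n+{\rm O}(n^{1/4}\log n))$ oracle calls. Together with the results
of \cite{FKY}, this limits how far Theorem~\ref{th:weak} can be improved.

\begin{proposition}\label{prop:subexp}
An error-free randomized algorithm maximizes every ordinally w-concave function
with an expected number of at most $\exp((2+{\rm o}(1))\sqrt n)$ function calls.
\begin{pf}
Let $E=\{1,\dots,n\}$ and order the sets lexicographically by
$(u(X),\sum_{i\in X}2^i)$. It suffices to show that a set $X$ that is best in
${\bf N}(X)\cap2^B$ is best in $2^B$, for then $\Phi(n)$ function calls
implement the oracle.

By \cite[Theorem~2.11]{FKY}, such an $X$ maximizes $u$ over $2^B$, and the
maximizers over $2^B$ form an M${}^\natural$-convex set. Suppose that a
maximizer $Y$ is better than $X$. Then the largest element $y$ of $X\sd Y$ lies
in $Y$. The exchange property of M${}^\natural$-convex sets yields a maximizer
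$X-x+y$ with $x\in(X\setminus Y)\cup\{\emptyset\}$. This is a better neighbor of
$X$, a contradiction.
\end{pf}
\end{proposition}

For functions with property {\bf (A)}, the algorithm of Hansen and
Zwick~\cite{HZ} for acyclic unique sink orientations lowers the constant $2$ in
the exponent to $\sqrt2$.

\section{Concluding Remarks}\label{sec:concluding}

Our results on the number of function calls can be summarized as follows.
\begin{enumerate}
\item Ordinally concave functions can be maximized with
$\lfloor n^2/4\rfloor+n+1$ calls, using only comparisons.
\item This number is optimal for every $n$ among error-free algorithms, even
for M${}^\natural$-concave functions.
\item Ordinally w-concave functions have optimality certificates of the same
worst-case size, but finding a maximizer takes $n^{\Omega(\log n)}$ calls.
\end{enumerate}

Two questions are not settled here. First, Theorem~\ref{th:exact} says nothing
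about algorithms that may err with a small positive probability. We do not know
whether such algorithms can maximize every ordinally concave function with
${\rm o}(n^2)$ calls. Second, for ordinally w-concave functions a wide gap
remains between Theorem~\ref{th:weak} and Proposition~\ref{prop:subexp}. Our
hard instances make no use of the two-element exchanges allowed by
Definition~\ref{def:1}, and these exchanges may permit harder instances.

\end{document}
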